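\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Recovery at criticality from one trajectory]{Exact recovery in critical block spin Ising models from a single Glauber trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
L\"owe and Schubert proved that order $\sqrt N\log N$ independent observations suffice to recover the two equal blocks of a critical block spin Ising model, if the interaction between the blocks is negative. In this regime we replace the independent observations by one run of the heat-bath dynamics, observed continuously or at a fixed spacing. Although the order parameter only moves on the scale of $\sqrt N$ sweeps, order $\sqrt N\log N$ sweeps suffice. We prove a matching lower bound, which gives the sharp threshold and the exact exponent of the minimax error probability. The exponent is determined by the ground state energy of a sextic oscillator and is attained by a semidefinite program. Preparing the system below the critical temperature multiplies the threshold for continuous observation by $13/16$. For positive interaction, a stationary critical run needs at least order $N\log N$ sweeps.
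\end{abstract}

\maketitle

\section{Introduction}

Berthet, Rigollet and Srivastava \cite{BRS} asked how many observations of a two-block Curie-Weiss model are needed to find its blocks. The model itself goes back to the statistical physics literature, see e.g.~\cite{GC}. They settled the order of magnitude off the critical line, and L\"owe and Schubert \cite{LS} found that a new rate appears on it.

To describe the model, let $N$ be even, let $S\subset\{1,\dots,N\}$ have $N/2$ elements, and put $r:=\one_S-\one_{S^c}$. Spins interact with strength $\beta/N$ within a block and $\alpha/N$ across the blocks, where $|\alpha|\le\beta$ and $\alpha<\beta$. In terms of
$$
x:=\frac1N\sum_i\sigma_i,\qquad y:=\frac1N\sum_i r_i\sigma_i,\qquad a:=\frac{\beta+\alpha}2,\qquad b:=\frac{\beta-\alpha}2,
$$
the Hamiltonian on $\{-1,+1\}^N$ is $H_S(\sigma)=-\frac N2(ax^2+by^2)$. For $\lambda\ge0$ let $\mu_{\lambda,S}$ be the probability measure proportional to $e^{-\lambda H_S}$. The Gibbs measure of the model is $\mu_{1,S}$, and the critical line is $\beta+|\alpha|=2$.

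\begin{theorem}[{cf.~\cite[Theorem 1.3]{LS}}]\label{thm:LS}
Let $\beta+|\alpha|=2$. The partition $\{S,S^c\}$ can be recovered with probability $1-\delta$ from $C\sqrt N\log(N/\delta)$ independent samples of $\mu_{1,S}$ if $\alpha<0$, and from $CN\log(N/\delta)$ independent samples if $\alpha>0$.
\end{theorem}

For $\beta+|\alpha|<2$ the rate is $N\log N$ \cite{BRS}. So for $\alpha<0$ criticality saves a factor $\sqrt N$. However, the same factor describes critical slowing down: the order parameter of a critical mean-field magnet needs order $\sqrt N$ sweeps of the Glauber dynamics to decorrelate, see \cite{LLP,DLP,CDP} for the Curie-Weiss model. An observer who waits that long between observations spends $N\log N$ sweeps, and the saving is lost. We show that this waiting is unnecessary, and we determine exactly how short the observation can be.

Let $\P_S$ be the law of the Markov process $(\sigma(u))_{u\ge0}$ that starts from $\mu_{\lambda,S}$ and in which spin $i$ flips at rate
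\begin{equation}\label{rates}
c_i:=\tfrac12(1-\sigma_i\tanh h_i),\qquad h_i:=ax+br_iy-\beta\sigma_i/N .
\end{equation}
This is the heat-bath dynamics of $\mu_{1,S}$, and one unit of time is one sweep. The parameter $\lambda$ only affects the initial law. The process is stationary for $\lambda=1$. On the critical line, $\lambda<1$ and $\lambda>1$ mean that it was prepared above and below the critical temperature, respectively.

Fix a spacing $\Delta\ge0$. If $\Delta>0$, we observe $\sigma(0),\sigma(\Delta),\dots,\sigma(T)$, where $T$ is a multiple of $\Delta$, and $\nu$ denotes the measure with mass $\Delta$ at each of $\Delta,2\Delta,\dots,T$. If $\Delta=0$, we observe the whole path on $[0,T]$, and $\nu$ is Lebesgue measure on $[0,T]$. Let $\delta_N^{\rm opt}$ be the minimax probability of failing to recover $\{S,S^c\}$, taken over all estimators, which may know all parameters except $S$. We compare it with the semidefinite program
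\begin{equation}\label{sdp}
\max\Big\{\tr(AR):\ R\succeq0,\ R_{ii}=1\ \forall i,\ \sum_{i,j}R_{ij}=0\Big\},\qquad A:=\int\sigma(u)\sigma(u)^\top\nu(du).
\end{equation}
Let $\delta_N^{\rm SDP}$ be the probability that $rr^\top$ is not its unique maximizer. By symmetry this does not depend on $S$, and $\delta_N^{\rm opt}\le\delta_N^{\rm SDP}$.

For $s\in\R$ let $\Lambda(s)$ be the lowest eigenvalue of
\begin{equation}\label{osc}
-\frac{d^2}{dz^2}+\frac{z^6}{36}+\Big(s-\frac12\Big)z^2\qquad\text{on }L^2(\R).
\end{equation}
Finally, set
$$
\tau:=\sqrt{12}\,\frac{\Gamma(3/4)}{\Gamma(1/4)},\qquad
\kappa:=\begin{cases}\frac{\tanh(\Delta/2)}{2\Delta}&\text{if }\Delta>0,\\[2pt] \frac14&\text{if }\Delta=0,\end{cases}\qquad
\gamma:=\begin{cases}0&\text{if }\lambda\le1,\\[2pt] \frac34&\text{if }\lambda>1.\end{cases}
$$
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $-1\le\alpha<0$, $\beta=2+\alpha$, $\lambda\ge0$ and $\Delta\ge0$, and assume that $T/(\sqrt N\log N)\to t\in(0,\infty)$. Then both $\delta_N^{\rm opt}$ and $\delta_N^{\rm SDP}$ are equal to $N^{-E(t)+o(1)}$, where
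$$
E(t):=\max_{0\le p\le2}\big\{t\Lambda(p\kappa)+\gamma p\kappa-p\big\}.
$$
The exponent $E(t)$ is positive if and only if
$$
t>t_*:=\frac{1-\gamma\kappa}{\kappa\tau}.
$$
If $t<t_*$, then $\delta_N^{\rm opt}\to1$.
\end{theorem}

\begin{rem}
For $\Delta>0$ and $\lambda\le1$ the threshold for the number of observations is $\frac2\tau\coth(\frac\Delta2)\sqrt N\log N$. Hence the rate of Theorem \ref{thm:LS} already holds for observations one sweep apart. Theorem \ref{thm:main} also gives the sharp counterpart of the factor $C\log(N/\delta)$. For $\delta=N^{-d}$ with fixed $d>0$, the least $T$ with $\delta^{\rm opt}_N\le\delta$ is asymptotic to
$$
\sqrt N\log N\ \min_{0<p\le2}\frac{d+p(1-\gamma\kappa)}{\Lambda(p\kappa)}.
$$
\end{rem}

\begin{rem}
For $\Delta=0$ we have $t_*=4/\tau$ if $\lambda\le1$, and $t_*=\frac{13}{16}\cdot\frac4\tau$ for every $\lambda>1$. The proof explains this jump. The information about a single site is proportional to $\int y_u^2\,du$. After an ordered start, $y_u^2$ decays like $3/(2u)$ up to time $\sqrt N$, which adds $\frac34\log N$ to the integral. Note also that for $\Delta=0$ and large $t$ the maximum is at $p=2$. The slope of $E$ is then $\Lambda(1/2)$, the ground state energy for the pure potential $z^6/36$.
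\end{rem}

The dependence on the sign of $\alpha$ in Theorem \ref{thm:LS} cannot be removed by watching the dynamics.

\begin{proposition}\label{prop:pos}
Let $0<\alpha<1$, $\beta=2-\alpha$ and $\lambda=1$. There is a constant $C=C(\alpha)$ such that $1-\delta_N^{\rm opt}\le C(1+T/N)/\log N$ for all $\Delta$, $T$ and $N\ge6$.
\end{proposition}

We do not prove a matching upper bound for $\alpha>0$, and we do not treat $\alpha=0$.

Learning from the Glauber dynamics was initiated by Bresler, Gamarnik and Shah \cite{BGS}. Gaitonde, Moitra and Mossel \cite{GMM} treat the case where only the flips are seen, as for our $\Delta=0$. Their guarantees do not require mixing either, but they are polynomial in the degree and in the inverse of the smallest coupling, which are both of order $N$ here. An advantage of data far from equilibrium was reported in \cite{DLVM}, and communities are recovered from a time series of a different interacting system in \cite{CO}. To our knowledge, neither the order of the observation time in Theorem \ref{thm:main} nor its threshold or exponent was known.

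Several of our tools are borrowed. The program \eqref{sdp} is that of \cite{BRS}, with the balance constraint of \cite{HWX} in place of centering. Dual certificates, and the exchange of two sites as the obstruction to recovery, are familiar from \cite{ABH,HWX}. The parameter $p$ enters as in Gallager's coding bound \cite{Gal}. The operator \eqref{osc} is conjugate to the Feynman-Kac operator of the well-known critical diffusion $dY=-\frac13Y^3du+\sqrt2\,dB$, see e.g.~\cite{CDP}. The invariant law of this diffusion is the quartic law of \cite[Theorem 3.1]{LS}, whose variance is $\tau$.

The note is organized as follows. Section 2 reduces the success of \eqref{sdp} to the size of one random variable $W$. Section 3 determines the lower tail of $W$. Section 4 shows that a sufficiently negative $W$ defeats the optimal estimator as well. Section 5 combines these facts.

\section{The strategy for recovery from a trajectory}

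Until the proof of Proposition \ref{prop:pos} we work under the assumptions of Theorem \ref{thm:main}. Thus $b=1$ and $a=1+\alpha\in[0,1)$. We write $\ell:=\log N$ and $\P:=\P_S$, and we take $N$ large. Constants may depend on all fixed parameters, but not on $N$, on sites or on time. A probability is \emph{negligible} if it is $O(N^{-d})$ for every $d$. An event holds with \emph{overwhelming probability} if the probability of its complement is negligible.

Let $J_i(u)$ count the flips of spin $i$. By \eqref{rates},
\begin{equation}\label{spin}
d\sigma_i=(\tanh h_i-\sigma_i)\,du+dM_i,\qquad dM_i:=-2\sigma_i\,(dJ_i-c_i\,du).
\end{equation}
Here and below, functions of $\sigma$ in stochastic integrals are evaluated at left limits. The martingales $M_i$ have no common jumps, and $d\langle M_i\rangle\le4\,du$.

We use Freedman's inequality in continuous time, see \cite[Appendix B]{SW}. If a martingale $M$ starts at $0$ and has jumps of size at most $b_0$, then for all $\xi,q,v_0>0$
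\begin{equation}\label{freed}
\P\Big(\sup_{u'\le u}|M(u')|\ge q,\ \langle M\rangle_u\le v_0\Big)\le2\exp\Big(-\xi q+\frac{v_0}{b_0^2}\big(e^{\xi b_0}-1-\xi b_0\big)\Big).
\end{equation}
For $\xi b_0\le1$ the exponent is at most $-\xi q+v_0\xi^2$.

Define the \emph{margins} $D_i$ and the smallest margin of a pair by
$$
D_i:=r_i\int y_u\,\sigma_i(u)\,\nu(du),\qquad W:=\min_{i\in S}D_i+\min_{j\notin S}D_j .
$$
Let $\|A\|_\perp$ be the maximum of $z^\top Az$ over unit vectors $z$ orthogonal to $r$ and to $\one:=(1,\dots,1)^\top$.

\begin{lemma}\label{lem:cert}
If $NW>2\|A\|_\perp$, then $rr^\top$ is the unique maximizer in \eqref{sdp}.
\end{lemma}

\begin{proof}
With $c:=\frac12(\min_SD_i-\min_{S^c}D_j)$ we have $D_i-cr_i\ge W/2$ for all $i$. Put $B:=N\operatorname{diag}(D_i-cr_i)-A$. Since $(Ar)_i=Nr_iD_i$, we get $Br=-Nc\one$. Let $z\perp\one$, and let $z'$ be its component orthogonal to $r$. Then
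$$
z^\top Bz=z'^\top Bz'\ge(NW/2-\|A\|_\perp)\,|z'|^2 .
$$
Every feasible $R$ is a sum of matrices $zz^\top$ with $z\perp\one$. Hence $\tr(BR)\ge0$, with equality exactly for $R=rr^\top$. Finally, $\tr(BR)+\tr(AR)$ is constant on the feasible set.
\end{proof}

The directions orthogonal to $\one$ and $r$ relax in constant time, even at criticality. This gives the next bound.

\begin{lemma}\label{lem:noise}
There is a constant $C_1$ such that $\|A\|_\perp\le C_1N$ with overwhelming probability.
\end{lemma}

\begin{proof}
Fix a unit vector $z\perp\one,r$. Up to errors $O(1/N)$, $\tanh h_i$ is constant on each block. Thus $\sum_iz_i\tanh h_i=O(N^{-1/2})$, and \eqref{spin} gives
$$
z^\top\sigma(u)=e^{-u}z^\top\sigma(0)+O(N^{-1/2})+\int_0^ue^{-(u-u')}\,d(z^\top M)(u').
$$
Let $\zeta_k:=\sup_{k\le u\le k+1}|z^\top(M(u)-M(k))|$. Integration by parts bounds the last integral by $C\sum_{l\le k}e^{-(k-l)}\zeta_l$ for $u\in[k,k+1]$. As $\nu([k,k+1])\le1+\Delta$, Young's inequality yields
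$$
z^\top Az\le CN+C\sum_{0\le k\le T}\zeta_k^2 .
$$

Let $q>0$. On a unit interval each $M_i$ changes by at most $4$. So the coordinates with $|z_i|>8/q$ contribute at most $q/2$ to $\zeta_k$. The other coordinates form a martingale with jumps at most $16/q$ and predictable variation at most $4$. By \eqref{freed} with $\xi=q/16$, conditionally on the path up to time $k$, the probability of $\zeta_k>q$ is at most $2e^{-q^2/64}$. The conditional mean of $e^{\zeta_k^2/128}$ is therefore at most $3$, and
$$
\P\Big(\sum_{0\le k\le T}\zeta_k^2\ge256N\Big)\le3^{T+1}e^{-2N}.
$$
Since $T=o(N)$, we can take a union bound over a $\frac12$-net of the unit sphere of $\{\one,r\}^\perp$ with at most $5^N$ points. Passing from the net to the sphere costs a factor $4$.
\end{proof}

\section{A limit theorem for the margins}

In view of Section 2 we need the lower tail of $W$.

\begin{theorem}\label{thm:W}
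\begin{enumerate}
\item[(a)] For every constant $C_0$ we have $\P(W\le C_0)\le N^{-E(t)+o(1)}$.
\item[(b)] For every $\eta>0$ there is $\eps>0$ such that $\P(W\le-\eps\ell)\ge N^{-E(t)-\eta}$ for large $N$.
\item[(c)] If $t<t_*$, there is $\eps>0$ such that $\P(W\le-\eps\ell)\to1$.
\end{enumerate}
\end{theorem}

The proof rests on changes of measure. For a bounded predictable process $g=(g_i)_{i\le N}$ put
$$
\cE(g):=\exp\Big(\sum_i\int_0^Tg_i\,dJ_i-\sum_i\int_0^Tc_i(e^{g_i}-1)\,du\Big).
$$
By Girsanov's theorem for point processes \cite[Chapter VI]{Bre}, $\cE(g)\P$ is a probability measure. Under it the initial law is unchanged and spin $i$ flips at rate $c_ie^{g_i}$. We call $g$, and this measure, \emph{admissible} if $\max_i|g_i|\le K$ and $\sum_i|g_i|\le KN^{1/4}$ for some $K$ independent of $N$.

We first collect bounds that hold under all admissible measures. Put $y^{(i)}:=y-r_i\sigma_i/N$ and
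$$
m(u):=(1+u)^{-1/2}+\ell N^{-1/4},\qquad w(u):=\int_{[u,T]}e^{-(u'-u)}\,\nu(du').
$$
Both functions are bounded. Most error terms below are controlled by
\begin{equation}\label{m3}
\int_0^Tm(u)^3\,du=O(1).
\end{equation}

\begin{lemma}\label{lem:good}
There is a constant $C$ such that the event $\Omega$ on which the following three statements hold has overwhelming probability under every admissible measure.
\begin{enumerate}
\item[(i)] For $0\le u\le u'\le\min(u+\Delta,T)$,
$$|y_u|\le Cm(u),\qquad |x_u|\le Cm(u)^2,\qquad|y_{u'}-y_u|\le Cm(u)^2.$$
\item[(ii)] $\big|\int_0^Tw\,\sigma_i\,dy^{(i)}\big|\le C$ for all $i$.
\item[(iii)] $\big|3\log(1+N^{1/4}|y_0|)-\gamma\ell\big|\le C\log\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $\P$ the drifts of $x$ and $y$ are $F-x+O(1/N)$ and $G-y+O(1/N)$, where
\begin{align*}
F&:=\frac{\tanh(y+ax)-\tanh(y-ax)}2,\\
G&:=\frac{\tanh(y+ax)+\tanh(y-ax)}2=\frac{\sinh2y}{\cosh2y+\cosh2ax}.
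\end{align*}
Note that $F$ lies between $0$ and $ax$, and that $G$ lies between $0$ and $\tanh y$. Therefore
\begin{equation}\label{restore}
\operatorname{sgn}(x)(F-x)\le-|\alpha||x|,\qquad\operatorname{sgn}(y)(G-y)\le-|y|^3/5 .
\end{equation}
Moreover,
\begin{equation}\label{G}
G-y=-y^3/3+O(|y|^5+x^2|y|).
\end{equation}
An admissible change of measure adds $O(N^{-3/4})$ to the drifts of $x$, $y$ and $y^{(i)}$. Their martingale parts have jumps at most $2/N$ and predictable variation $O(1/N)$ per unit time.

Write $y_u=y_{u_0}+\int_{u_0}^u(G-y)\,du'+e(u_0,u)$. Cut $[0,T]$ into pieces of length $\sqrt N$ and apply \eqref{freed} on each, with $\xi=N^{1/4}\sqrt\ell$. With overwhelming probability, $|e(u_0,u)|\le e_N:=\ell N^{-1/4}$ whenever $0\le u-u_0\le\sqrt N$.

The function $\zeta(u):=(1+\frac25(u-u_0))^{-1/2}$ solves $\zeta'=-\zeta^3/5$, and $\zeta(u_0)=1$. The function $\tilde y:=y-e(u_0,\cdot)$ is absolutely continuous. Whenever $\tilde y>\zeta+e_N$, we have $y>\zeta$, and so $\tilde y'\le\zeta'$ by \eqref{restore}. Thus $\tilde y\le\zeta+e_N$. The same applies to $-y$, whence $|y_u|\le\zeta(u)+2e_N$. The choice $u_0=\max(0,u-\sqrt N)$ gives the first bound in (i).

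On intervals of length at most $\ell^2$, the corresponding errors for both $x$ and $y$ are at most $\ell^2N^{-1/2}$ with overwhelming probability; take $\xi=\sqrt{N/\ell}$. The same comparison with $\zeta(u)=e^{-|\alpha|(u-u_0)}$ gives
$$|x_u|\le e^{-|\alpha|u}+3\ell^2N^{-1/2}\le Cm(u)^2.$$
Now $G-y=O(m^3)$ by \eqref{G}, and the third bound in (i) follows as well.

Given (i), the drift part of the integral in (ii) is at most $C\int_0^T m^3\,du+o(1)$ in absolute value. Its martingale part has jumps $O(1/N)$ and predictable variation $O(T/N)$. By \eqref{freed} it is bounded by $1$ with overwhelming probability.

For (iii), let $I_0(z):=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}$ and $I(x,y):=\frac12(I_0(x+y)+I_0(x-y))$. By the entropy bounds for binomial coefficients, the fraction of configurations with a given attainable value of $(x,y)$ lies between $N^{-2}e^{-NI}$ and $e^{-NI}$. Let $\lambda\le1$. Since $I\ge\frac12(x^2+y^2)+\frac1{12}y^4$ and the partition function is at least $2^N$, we get
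$$\mu_{\lambda,S}\big(N^{1/4}|y|>\ell\big)\le N^2e^{-\ell^4/12}.$$
Let $\lambda>1$, and put $I_\lambda:=I-\frac\lambda2(ax^2+y^2)$. Then $I_\lambda(0,z)<I_\lambda(z,0)$ for $z\ne0$, and $I_\lambda(0,z)<I_\lambda(0,0)$ for small $z\neq0$. So no minimizer of $I_\lambda$ has $y=0$. By continuity, $|y_0|$ exceeds a positive constant outside an event of exponentially small probability.
\end{proof}

Next we recall some facts about the operator \eqref{osc}, see \cite[Chapters XII and XIII]{RS}. The eigenvalue $\Lambda(s)$ is simple and has an even, positive, normalized eigenfunction $\psi_s$. The function $\Lambda$ is concave and analytic, with $\Lambda'(s)=\int z^2\psi_s^2\,dz>0$. One checks that $\psi_0$ is proportional to $e^{-z^4/24}$, so that
\begin{equation}\label{L0}
\Lambda(0)=0,\qquad\Lambda'(0)=\tau .
\end{equation}
The function $f_s:=\log\psi_s+z^4/24$ satisfies
\begin{equation}\label{ric}
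f_s''+(f_s')^2-\tfrac13z^3f_s'=sz^2-\Lambda(s).
\end{equation}
The theorem of Hsieh and Sibuya \cite{HS} gives the asymptotics of the decaying solution of $\psi''=P\psi$ for a polynomial $P$. In our case it says that $\psi_s$ is entire and that $z^{3s}e^{z^4/24}\psi_s(z)$ tends to a non-zero constant as $z\to\infty$, uniformly in $|\arg z|\le\pi/8$. Cauchy's estimates then show that on the real line
\begin{equation}\label{fs}
f_s(z)=-3s\log(1+|z|)+O(1),\qquad f_s^{(k)}(z)=O\big((1+|z|)^{-k}\big)\quad(k=1,2,3).
\end{equation}

We use two families of admissible densities. With $Y:=N^{1/4}y$, let
$$
\Phi_s:=\cE(g)\quad\text{for}\quad g_l=f_s(Y-2r_l\sigma_lN^{-3/4})-f_s(Y),\quad l=1,\dots,N .
$$
Here $g_l=O(N^{-3/4})$, and $\Phi_0=1$. For a site $i$ and $\theta\in\R$, let
$$
\cE_i(\theta):=\cE(g)\quad\text{for}\quad g_i=4\kappa\theta\,r_i\,w\,y^{(i)}\sigma_i,\quad g_l=0\ \ (l\ne i).
$$
In general,
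$$
\cE(g)\cE(\tilde g)=\cE(g+\tilde g)\exp\Big(\sum_l\int_0^Tc_l(e^{g_l}-1)(e^{\tilde g_l}-1)\,du\Big).
$$
Since $TN^{-3/4}\to0$, it follows that for every set $\mathcal I$ of at most four sites
\begin{equation}\label{prod}
\Phi_s\prod_{i\in\mathcal I}\cE_i(\theta_i)=(1+o(1))\,\cE(g),
\end{equation}
uniformly over all paths. Here $g$ is the sum of the processes involved, and it is admissible. In particular, every such product has mean $1+o(1)$.

\begin{lemma}\label{lem:dens}
Let $V:=\int_0^Ty_u^2\,du$ and $\Psi(s):=t\Lambda(s)+\gamma s$. For fixed $s,\theta\in\R$ we have, uniformly on $\Omega$,
\begin{align}
\log\Phi_s&=-sV+\Psi(s)\ell+o(\ell),\label{Phi}\\
\log\cE_i(\theta)&=-2\kappa\theta(D_i-V)-\kappa\theta^2V+O(1).\label{Ei}
\end{align}
\end{lemma}

\begin{proof}
A flip of spin $l$ changes $Y$ by $\eta_l:=-2r_l\sigma_lN^{-3/4}$. On $\Omega$,
$$
\sum_lc_l\eta_l=N^{1/4}\big(G-y+O(1/N)\big),\qquad\frac12\sum_lc_l\eta_l^2=N^{-1/2}(1+O(m)).
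$$
By \eqref{fs}, the process defining $\Phi_s$ satisfies
$$e^{g_l}-1=f_s'(Y)\eta_l+\tfrac12\big(f_s''(Y)+f_s'(Y)^2\big)\eta_l^2+O(N^{-9/4}).$$
We use \eqref{G}, the boundedness of $Yf_s'(Y)$, and then \eqref{ric}, to obtain
\begin{align*}
\sum_lc_l(e^{g_l}-1)&=\frac{f_s''(Y)+f_s'(Y)^2-\frac13Y^3f_s'(Y)}{\sqrt N}+O\big(y^4+x^2+N^{-3/4}+mN^{-1/2}\big)\\
&=sy^2-\Lambda(s)N^{-1/2}+O(m^3).
\end{align*}
The jump terms in $\log\Phi_s$ telescope. Hence
$$
\log\Phi_s=f_s(Y_T)-f_s(Y_0)-sV+\Lambda(s)T/\sqrt N+O(1).
$$
By (i) we have $|Y_T|\le C\ell$, so $f_s(Y_T)=O(\log\ell)$. By (iii) we have $f_s(Y_0)=-\gamma s\ell+O(\log\ell)$. This proves \eqref{Phi}.

For \eqref{Ei} we first claim that on $\Omega$
\begin{equation}\label{wV}
\int_0^Twy^2\,du=V+O(1),\qquad\int_0^Tw^2y^2\,du=\frac V{4\kappa}+O(1).
\end{equation}
For $\Delta=0$ this holds because $w(u)=1-e^{-(T-u)}$. For $\Delta>0$, the function $w$ differs by $O(e^{-(T-u)})$ from the $\Delta$-periodic function that equals $\Delta e^{-(\Delta-u)}/(1-e^{-\Delta})$ on $(0,\Delta]$. This function has mean $1$ and mean square $\frac\Delta2\coth\frac\Delta2=\frac1{4\kappa}$. By (i), $y^2$ varies by $O(m^3)$ over a period. So \eqref{wV} follows from \eqref{m3}.

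Let $Z:=r_i\sigma_iy^{(i)}$, so that $D_i=\int Z\,d\nu+T/N$. Since $\sigma_i$ and $y^{(i)}$ never jump together, \eqref{spin} gives
$$
dZ=-Z\,du+r_iy^{(i)}\tanh h_i\,du+r_iy^{(i)}dM_i+r_i\sigma_i\,dy^{(i)} .
$$
We solve this linear equation and integrate against $\nu$. With $K_i:=r_i\int_0^Twy^{(i)}dM_i$, the result is
$$
\int Z\,d\nu=w(0)Z(0)+\int_0^Tw\,r_iy^{(i)}\tanh h_i\,du+K_i+r_i\int_0^Tw\sigma_i\,dy^{(i)} .
$$
On $\Omega$ we have $r_iy^{(i)}\tanh h_i=y^2+O(m^3)$. Thus (ii) and \eqref{wV} imply $D_i=V+K_i+O(1)$. Finally, as $c_i=\frac12+O(m)$,
\begin{align*}
\log\cE_i(\theta)&=-2\kappa\theta K_i-\int_0^Tc_i(e^{g_i}-1-g_i)\,du\\
&=-2\kappa\theta K_i-4\kappa^2\theta^2\int_0^Tw^2y^2\,du+O(1).
\end{align*}
Together with \eqref{wV} this is \eqref{Ei}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W}]
Let $p$ maximize $\Psi(p\kappa)-p$ over $[0,2]$. Put $s:=p\kappa$ and $v:=\Psi'(s)>0$, so that $E(t)=\Psi(s)-p$. We have $\kappa v\le1$ if $p=0$, $\kappa v=1$ if $0<p<2$, and $\kappa v\ge1$ if $p=2$. In all three cases
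\begin{equation}\label{kkt}
p(\kappa v-1)=2(\kappa v-1)_+ .
\end{equation}
Write $\P^s:=\Phi_s\P$, with expectation $\E^s$.

(a) Let $U:=\sum_{i\in S,\,j\notin S}\cE_i(1)\cE_j(1)$. On $\Omega\cap\{W\le C_0\}$, equation \eqref{Ei} gives $U\ge e^{2\kappa V-O(1)}$. By \eqref{Phi} we then have $\Phi_sU^{p/2}\ge N^{\Psi(s)-o(1)}$. On the other hand, Jensen's inequality and \eqref{prod} give
$$
\E[\Phi_sU^{p/2}]\le(\E^sU)^{p/2}\le N^p .
$$
Markov's inequality and Lemma \ref{lem:good} finish the proof of (a).

(b) Fix a small $\eps>0$ and put $\theta:=1+2\eps/v$. For $i\in S$ and $j\notin S$ let $\P^{ij}$ be the admissible measure that corresponds to $\Phi_s\cE_i(\theta)\cE_j(\theta)$ in \eqref{prod}. We claim that, in probability under $\P^{ij}$,
\begin{equation}\label{lln}
V/\ell\to v,\qquad D_i/\ell\to-2\eps,\qquad D_j/\ell\to-2\eps .
\end{equation}
Indeed, fix $h\in\R$. By \eqref{prod}, the ratios $\Phi_{s+h}/\Phi_s$ and $\cE_i(\theta+h)/\cE_i(\theta)$ have mean $1+o(1)$ under $\P^{ij}$. With probability tending to one, both are thus at most $\ell$ and $\Omega$ occurs. Lemma \ref{lem:dens} then gives
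$$
hV/\ell\ge\Psi(s+h)-\Psi(s)-o(1),\qquad 2h\big(D_i-(1-\theta)V\big)\ge-h^2V-o(\ell).
$$
The same holds for $j$. Taking small $h$ of both signs proves \eqref{lln}.

For every site $i$ put
$$
\Omega_i:=\Omega\cap\big\{|V-v\ell|\le\eps\ell,\ |D_i+2\eps\ell|\le\eps\ell\big\},\qquad X_i:=\cE_i(\theta)\one_{\Omega_i}.
$$
By Lemma \ref{lem:dens} there is a constant $C_2$, independent of $\eps$, such that on $\Omega_i$ and for large $N$
\begin{equation}\label{trunc}
\cE_i(\theta)\le\bar X:=N^{\kappa v+C_2\eps},\qquad\Phi_s\le N^{\Psi(s)-sv+C_2\eps}.
\end{equation}
Let $U':=\sum_{i\in S,\,j\notin S}X_iX_j$. By \eqref{prod}, \eqref{lln} and the symmetry between the pairs, $\E^sU'=(1+o(1))N^2/4$. In the expansion of $U'^2$ we bound a repeated factor $X_i^2$ by $\bar X\cE_i(\theta)$ and every other factor $X_i$ by $\cE_i(\theta)$. Then \eqref{prod} gives
$$
\E^s[U'^2]\le(1+o(1))\Big(\frac{N^2}4+\frac N2\bar X\Big)^2 .
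$$
By the Cauchy-Schwarz inequality,
\begin{equation}\label{second}
\P^s(U'>0)\ge(1-o(1))\,(1+2\bar X/N)^{-2}.
\end{equation}
On $\{U'>0\}$ we have $W\le-2\eps\ell$, and \eqref{trunc} applies to $\Phi_s$. Hence
$$
\P(W\le-\eps\ell)\ge N^{-\Psi(s)+sv-2(\kappa v-1)_+-3C_2\eps-o(1)}=N^{-E(t)-3C_2\eps-o(1)},
$$
where the last step is \eqref{kkt}.

(c) By \eqref{L0}, $t<t_*$ means $\kappa\Psi'(0)<1$. By concavity $p=0$, so $\P^s=\P$ and $\kappa v<1$. For small $\eps$ we get $\bar X=o(N)$, and the right hand side of \eqref{second} tends to one.
\end{proof}

\section{The likelihood of an exchange}

For independent observations, maximum likelihood is the maximization of $\tr(Arr^\top)$, see \cite[Section 2]{LS}. That argument is not available for a trajectory, and for $\Delta>0$ the likelihood involves an average over all unobserved flips. We now show that the margins nevertheless control the effect of exchanging two sites.

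\begin{proposition}\label{prop:lik}
Let $i\in S$, $j\notin S$ and $S':=(S\setminus\{i\})\cup\{j\}$. Let $L_{ij}$ be the likelihood ratio of $\P_{S'}$ to $\P_S$ for the observed data. For every $\eps>0$, the event
$$\mathcal B:=\{D_i+D_j\le-\eps\ell,\ L_{ij}\le1\}$$
has negligible probability under $\P_S$.
\end{proposition}

\begin{proof}
We first remove the influence of $i$ and $j$ on the other spins. Let
$$\bar x:=\frac1N\sum_{l\ne i,j}\sigma_l,\qquad \bar y:=\frac1N\sum_{l\ne i,j}r_l\sigma_l.$$
Let $\Q$ be the law of the process that starts from $\mu_{\lambda,S}$ and has the rates \eqref{rates} with every $h_l$ replaced by $a\bar x+r_l\bar y$. Define $\Q'$ in the same way, with the same initial law, but with the fields $a\bar x-r_l\bar y$ for $l\in\{i,j\}$.

All rates are bounded away from zero. Those of $\Q$ and $\P_S$ differ by $O(1/N)$, and so do those of $\Q'$ and $\P_{S'}$. Also $|H_S-H_{S'}|\le4$, so the ratio of $\mu_{\lambda,S}$ and $\mu_{\lambda,S'}$ is bounded above and below. Hence, for each of these two pairs of measures and under either member of the pair, the log-likelihood ratio on $[0,T]$ is $O(1)$ plus a martingale with jumps $O(1/N)$ and predictable variation $O(T/N)$. By \eqref{freed} it is $O(1)$ with overwhelming probability. Therefore, up to negligible terms,
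\begin{equation}\label{comp}
\P_S(\mathcal B)\le C\,\Q(\mathcal B),\qquad\Q'(\mathcal B)\le C\,\P_{S'}(\mathcal B).
\end{equation}

Call the full path of the spins $l\ne i,j$, together with $\sigma_i(0)$ and $\sigma_j(0)$, the \emph{environment}. It has the same law under $\Q$ and $\Q'$. Given the environment, $\sigma_i$ and $\sigma_j$ are independent time-inhomogeneous Markov chains. On the $\sigma$-field generated by the environment and the observations, $d\Q'/d\Q$ is thus a product $R_iR_j$ of one factor for each of the two spins. We claim that, with overwhelming probability under $\Q$,
\begin{equation}\label{claim}
|\log R_l+4\kappa D_l|\le\kappa\eps\ell\qquad\text{for }l\in\{i,j\}.
\end{equation}

This implies the proposition. Indeed, on $\mathcal B$ it gives $R_iR_j\ge N^{2\kappa\eps}$. Also $\P_{S'}(\mathcal B)\le\P_S(\mathcal B)$, because $\mathcal B$ depends only on the observations and $L_{ij}\le1$ on $\mathcal B$. With \eqref{comp} we obtain, up to negligible terms,
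$$
\P_S(\mathcal B)\le CN^{-2\kappa\eps}\,\Q'(\mathcal B)\le C^2N^{-2\kappa\eps}\,\P_S(\mathcal B).
$$
So $\P_S(\mathcal B)$ is negligible.

We prove \eqref{claim} for $l=i$; for $l=j$ one changes the signs of $y$ and $\bar y$. Note that $\Q$ is admissible, so Lemma \ref{lem:good} applies to it.

Let first $\Delta=0$. If $\bar c$ and $\bar ce^{g}$ are the rates of spin $i$ under $\Q$ and $\Q'$, then
$$\log R_i=\int_0^T g\,dJ_i-\int_0^T\bar c\,(e^g-1)\,du.$$
On $\Omega$ we have $g=2\sigma_iy+O(m^2)$. The density $\cE_i(2)$ is defined by $\tilde g=2w\sigma_iy^{(i)}$. On $\Omega$ we thus have $|g-\tilde g|\le C(m^2+e^{-(T-u)})$ and $|g|+|\tilde g|\le Cm$. Since $\bar c=c_i+O(1/N)$, it follows that
$$
\log R_i-\log\cE_i(2)=\int_0^T(g-\tilde g)\,(dJ_i-\bar c\,du)+O(1)\qquad\text{on }\Omega .
$$
The integral is the terminal value of a $\Q$-martingale with bounded jumps, whose predictable variation is $O(1)$ on $\Omega$. Apply \eqref{freed} with an arbitrarily large constant $\xi$. It shows that the integral is at most $\kappa\eps\ell/2$ in absolute value with overwhelming probability. As $\log\cE_i(2)=-4\kappa D_i+O(1)$ by \eqref{Ei}, this proves \eqref{claim}.

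Now let $\Delta>0$. Put $\rho:=e^{-\Delta}$, $n:=T/\Delta$, $s_k:=\sigma_i(k\Delta)$ and $m_k:=m(k\Delta)$, so that $\sum_{k\le n} m_k^3=O(1)$. With overwhelming probability, $\bar x$ and $\bar y$ satisfy the bounds (i) of Lemma \ref{lem:good} with a larger constant. We condition on such an environment. The conditional mean of $\sigma_i$ solves a linear differential equation, as in \eqref{spin}. Hence the transition probabilities of $(s_k)$ are $\frac12\big(1+s_{k+1}(\rho s_k+q_k^\pm)\big)$, with the upper sign for $\Q$ and the lower sign for $\Q'$, where
$$
q_k^\pm:=\int_{k\Delta}^{(k+1)\Delta}e^{u-(k+1)\Delta}\tanh(a\bar x_u\pm\bar y_u)\,du=\pm(1-\rho)\bar y_{k\Delta}+O(m_k^2).
$$
These probabilities can be written as $\frac12(1+\rho s_ks_{k+1})(1+z_k^\pm)$ with
$$
z_k^\pm:=\frac{s_{k+1}q_k^\pm}{1+\rho s_ks_{k+1}}=\frac{q_k^\pm(s_{k+1}-\rho s_k)}{1-\rho^2},\qquad|z_k^\pm|\le\tanh2<1 .
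$$
We have $z_k^\pm=O(m_k)$ and $z_k^++z_k^-=O(m_k^2)$. Thus
$$\log(1+z_k^-)-\log(1+z_k^+)=z_k^--z_k^++O(m_k^3).$$
With $d_k:=(q_k^+-q_k^-)/(1-\rho^2)$, summation by parts gives
$$
\log R_i=-\sum_{k=0}^{n-1}d_k(s_{k+1}-\rho s_k)+O(1)=-\sum_{k=1}^{n-1}(d_{k-1}-\rho d_k)s_k+O(1).
$$
Since $\frac{1-\rho}{1+\rho}=2\kappa\Delta$, we have $d_{k-1}-\rho d_k=4\kappa\Delta\,\bar y_{k\Delta}+\chi_k$. Here $\chi_k=O(m_k^2)$ is determined by the environment. Consequently
$$
\log R_i=-4\kappa D_i-\sum_{k=1}^{n-1}\chi_ks_k+O(1).
$$

Under $\Q$ we can write $s_k=\rho s_{k-1}+q_{k-1}^++\omega_k$ with martingale differences $|\omega_k|\le2$. Put $\tilde\chi_k:=\sum_{l=k}^{n-1}\rho^{l-k}\chi_l=O(m_k^2)$. Then
$$
\sum_k\chi_ks_k=\rho\tilde\chi_1s_0+\sum_k\tilde\chi_kq_{k-1}^++\sum_k\tilde\chi_k\omega_k .
$$
The first two terms are $O(1)$, and $\sum_k\tilde\chi_k^2=O(1)$. By Azuma's inequality the last term exceeds $\kappa\eps\ell/2$ in absolute value with probability at most $2e^{-c\ell^2}$ for some $c>0$. This proves \eqref{claim}.
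\end{proof}

\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:pos}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:cert} and \ref{lem:noise}, $\delta_N^{\rm SDP}$ is at most $\P(W\le2C_1)$ plus a negligible term. So Theorem \ref{thm:W}(a) gives
$$
\delta_N^{\rm opt}\le\delta_N^{\rm SDP}\le N^{-E(t)+o(1)} .
$$

For the lower bound, put the uniform prior on the balanced partitions. The minimax error is at least the Bayes error, which is attained by maximum likelihood. This estimator fails whenever $L_{ij}>1$ for some $i\in S$, $j\notin S$, and the probability of that event does not depend on $S$. By Proposition \ref{prop:lik} and a union bound over the $N^2/4$ pairs,
$$
\delta_N^{\rm opt}\ge\P(W\le-\eps\ell)-O(N^{-d})\qquad\text{for all }\eps>0\text{ and }d>0 .
$$
Theorem \ref{thm:W}(b) now gives $\delta_N^{\rm opt}\ge N^{-E(t)-o(1)}$. Part (c) gives $\delta_N^{\rm opt}\to1$ for $t<t_*$.

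Finally, the function $p\mapsto\Psi(p\kappa)-p$ is concave and vanishes at $0$. By \eqref{L0} its derivative at $0$ is $\kappa(t\tau+\gamma)-1$. Hence $E(t)>0$ if and only if $t>t_*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
It suffices to treat $\Delta=0$. Now $a=1$ and $b=1-\alpha$. The drift of $y$ is
$$\frac{\sinh2by}{\cosh2by+\cosh2x}-y+O(1/N),$$
and the fraction is at most $b|y|$ in absolute value. The drift of $y^2$ is therefore at most $-2\alpha y^2+C/N$. It has mean zero by stationarity, so $\E y_u^2\le C/N$.

Let $S'$ arise from $S$ by an exchange of two sites. The fields $h_l$ for $S$ and $S'$ differ by $O(|y|+1/N)$ at these two sites, where $y$ is computed for $S'$. At all other sites they differ by $O(1/N)$. The rates are bounded away from zero and $|H_S-H_{S'}|\le4$. By Girsanov's formula, the relative entropy of $\P_{S'}$ with respect to $\P_S$ on $[0,T]$ is thus at most
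$$4+CT\big(\E_{S'}y^2+1/N\big)\le C(1+T/N).$$
For $N\ge6$, a matching between $S$ and $S^c$ yields $N/2$ exchanges with distinct partitions. By Fano's inequality, the average success probability of any estimator over these partitions is at most $\big(C(1+T/N)+\log2\big)/\log(N/2)$.
\end{proof}

\end{document}
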